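\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\pbinom}{Bin}
\DeclareMathOperator{\ppois}{Po}
\DeclareMathOperator{\pbeta}{Beta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binomial tails are extremal for matroid ranks\\ exceeding their mean by one or more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Delete the elements of a matroid independently, each with probability at most
  \(q\). We prove that if the expected loss of rank is at most \(nq\), then for
  every integer \(0 \leq j \leq nq-1\) the loss is at most \(j\) with
  probability at least \(\prob(\pbinom(n,q) \leq j)\). The bound is attained for
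  integer \(n\), and is read as a beta probability otherwise. As a consequence,
  Wiklund's sharp lower bound \((l+2)^{-(l+2)}\) on the probability that a
  binomial variable exceeds its mean by \(l\) holds for the rank in every
  matroid, provided that the expected loss is at least \(q/(1-q)\) and larger
  than \(l\). We also prove a Poisson analogue. Finally, among integer-valued
  non-decreasing set functions, the binomial bound characterises matroids once
  it is required of minors and their direct sums.
\end{abstract}

\section{Introduction}

A binomial random variable \(B \sim \pbinom(n, \mu/n)\) with \(\mu \geq 1\)
reaches its mean with probability at least \(1/4\), as was shown by Greenberg
and Mohri~\cite{GM}. Doerr~\cite{Doerr} added a bound for exceeding the mean by
one, and Pinelis~\cite{Pinelis} showed that \(\mu \geq \log(4/3)\) suffices for
the constant \(1/4\). Wiklund~\cite{Wiklund} then treated every shift. For
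positive integers \(\mu\) and \(l\) with \(\mu + l \leq n\) he proved
\begin{equation} \label{eq:wiklund}
  \prob(B \geq \mu + l) \geq \Big(\frac{\mu}{\mu+l}\Big)^{\mu+l},
\end{equation}
and he deduced the bound \((l+2)^{-(l+2)}\) for real \(1 \leq \mu \leq n-l\).

We ask how far beyond the binomial distribution these inequalities remain true.
A binomial variable is the dimension of the span of a random subset of a
linearly independent set. We show that linear independence can be dropped
altogether, with no loss in the constants. The inequalities hold for the rank of
a random subset of any matroid, if \(\mu\) is computed from the expected
\emph{loss} of rank. This covers the rank of a matrix after random rows are
erased, and the number of components of a graph after random edges fail. More is
true: given the expected loss and a bound on the deletion probabilities, the
binomial tail is a lower bound at every threshold at least one above the mean.

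The closest earlier results concern sums of independent indicators.
Hoeffding~\cite{Hoeffding} compared their tails with binomial ones, and
\eqref{eq:wiklund} rests on the form of this comparison used by Anderson and
Samuels~\cite{AS}. For such sums our main theorem is essentially known, since
Gleser's majorisation theorem~\cite{Gleser} gives it for integer \(n\) and
thresholds at least two above the mean. Recently Ai, Karagiannis, Ku\v{z}elka
and Pelekis~\cite{AKKP} obtained the constant \(1/4\), without a shift, for
distributions with increasing failure rate that satisfy a condition on two
adjacent point masses. Other recent work deals with weighted Bernoulli sums at
their mean~\cite{MS,Weighted} and with Feige's inequality for sums of
non-negative variables~\cite{Fu}.

The rank of a random set is in general not distributed as a sum of independent
indicators. Already for a triangle whose edges are kept with probability
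\(1/2\), the generating function \((1+3z+4z^{2})/8\) has no real zeros. Ranks are
known to satisfy Chernoff-type inequalities, see Vondr\'ak~\cite{Vondrak} and
Balcan and Harvey~\cite{BH}, but these bound the tails from above. We know of no
earlier bound of the type \eqref{eq:wiklund} for general matroids.

Our proof uses a covariance identity to attach birth and death rates to the
rank, and compares them with those of a binomial variable. Two ingredients are
suggested by \cite{Wiklund}: the interpolation of binomial tails by beta
probabilities, and the comparison of the two sides of a beta distribution along
the level sets of \(x^{p}(1-x)^{1-p}\).

We also show where the extension stops. The comparison characterises matroid
ranks among integer-valued non-decreasing set functions, in a sense made precise
below. Moreover, two companions of \eqref{eq:wiklund} in \cite{Wiklund}, the
upper bound \(1/2\) and the mirrored bound for the lower tail, have no analogue
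for matroids.

\section{Main Results}

Write \([N] = \{1, \dotsc, N\}\), and for a function \(f\) on the subsets of
\([N]\) let
\[
  \partial_{i}f(S) = f(S \cup \{i\}) - f(S \setminus \{i\}).
\]
Throughout, \(r\) is the rank function of a matroid on \([N]\). Equivalently,
\(r(\emptyset) = 0\) and each \(\partial_{i}r\) takes values in \(\{0,1\}\) and
is non-increasing with respect to inclusion. We put \(R = r([N])\). The
\emph{free} matroid has \(r(S) = |S|\).

The random set \(X \subseteq [N]\) contains each \(i\) independently with
probability \(p_{i} \in (0,1]\). We fix \(p \in (0,1)\) such that \(p_{i} \geq
p\) for all \(i\), and write \(q = 1-p\) and \(q_{i} = 1-p_{i}\). Finally,
\(W_{a,b} \sim \pbeta(a,b)\), so that
\[
  \prob(W_{n-j,j+1} \leq p) = \prob(\pbinom(n,q) \leq j)
  \qquad \text{for integers } 0 \leq j < n.
\]

By looking at a single basis one sees that the loss \(R - r(X)\) is
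stochastically smaller than \(\pbinom(R,q)\). This says little near the centre
of the distribution, because the expected loss may be far smaller than \(Rq\).
Our main result replaces \(R\) by the number of trials that gives the correct
mean.

\begin{theorem} \label{thm:main}
  Let \(n\) be a real number such that \(R - \expect r(X) \leq nq\). For every
  integer \(0 \leq j \leq nq - 1\) it holds that
  \begin{equation} \label{eq:main}
    \prob(r(X) \geq R - j) \geq \prob(W_{n-j,j+1} \leq p).
  \end{equation}
\end{theorem}

For integer \(n\), the free matroid on \(n\) elements with \(p_{i} = p\) gives
equality for all these \(j\) at once. The range cannot be extended to \(j \leq
nq\). Indeed, take \(p = 1/2\), \(n = 2\), \(j = 1\), and the free matroid on
three elements with \(p_{i} = 2/3\). The two sides of \eqref{eq:main} are then
\(20/27\) and \(3/4\).

To obtain bounds that do not involve \(n\), define
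\[
  \mu = \frac{p}{q}\,\big(R - \expect r(X)\big).
\]
For the free matroid with \(p_{i} = p\) this is the binomial mean \(Np\).

\begin{corollary} \label{cor:shift}
  For every real \(l\) with \(0 \leq l < R - \expect r(X)\) it holds that
  \[
    \prob\big(r(X) > \expect r(X) + l\big)
    \geq \Big(\frac{\mu}{\mu+l+1}\Big)^{\mu+l+1}.
  \]
  If \(\mu \geq 1\), the right hand side is at least \((l+2)^{-(l+2)}\).
\end{corollary}

Inequality \eqref{eq:wiklund} is the case of the free matroid, with \(l-1\) in
place of \(l\). For integers \(\mu \geq 1\) and \(l \geq 0\) the bound is
attained by a binomial variable with \(\mu+l+1\) trials. Unlike in the binomial
case, the condition \(\mu \geq 1\) for the constant \(1/4\) cannot be weakened.
The free matroid on two elements with \(p_{1} = p < 1/2\) and \(p_{2} = q\) has
\(\mu = p/q\) and \(\prob(r(X) > \expect r(X)) = pq < 1/4\).

At the extreme threshold \(j = 0\) no restriction on the mean is needed.

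\begin{corollary} \label{cor:span}
  It holds that \(\prob(r(X) = R) \geq p^{(R - \expect r(X))/q}\).
\end{corollary}

For example, let the edges of a connected graph fail independently with
probability at most \(q\), leaving \(C\) components. The loss of rank is
\(C-1\), so the graph stays connected with probability at least \(p^{(\expect C
  - 1)/q}\). If \(q = 1/2\) and \(\expect C > 2\), then \(\prob(C < \expect C -
1) \geq 1/27\), whatever the graph.

When some \(p_{i}\) are very small, \(\mu\) may understate the fluctuations of
the rank. The next result involves no lower bound on the \(p_{i}\). It uses
instead the rank that \(X\) is expected to add to a given set. Let \(V_{a}\) be
gamma distributed with shape \(a\) and scale \(1\).

\begin{theorem} \label{thm:poisson}
  Let \(k\) be an integer, \(l \geq 1\) and \(\lambda > 0\). Suppose that
  \(\expect r(X) \geq k-l\), and that \(\expect r(S \cup X) \geq r(S) +
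  \lambda\) for every \(S\) with \(r(S) < k\). Then
  \[
    \prob(r(X) \geq k) \geq \prob(V_{\lambda+l} \leq \lambda).
  \]
\end{theorem}

When \(\lambda + l\) is an integer the bound equals \(\prob(\ppois(\lambda) \geq
\lambda+l)\). It is then sharp, as one sees from free matroids with \(k =
\lambda+l\), \(p_{i} = \lambda/(N-k)\) and \(N \to \infty\). For \(\lambda = 1\)
and integer \(l\) it is the Poisson constant \(1 - e^{-1}\sum_{i=0}^{l} 1/i!\)
of \cite{Wiklund}.

We turn to the limits of these results. A \emph{minor} of a set function \(f\)
is a function \(g(S) = f(S \cup C) - f(C)\), defined on the subsets of some set
disjoint from \(C\). The direct sum \(g \oplus g\) is defined on two disjoint
copies of that set by adding the values of \(g\) on the two parts.

\begin{theorem} \label{thm:converse}
  Let \(f\) be an integer-valued non-decreasing function on the subsets of
  \([N]\), with \(f(\emptyset) = 0\). Then \(f\) is the rank function of a
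  matroid if and only if, for every minor \(g\) of \(f\), the statement of
  Theorem~\ref{thm:main} holds with \(g \oplus g\) in place of \(r\) and all
  \(p_{i} = p = 1/2\).
\end{theorem}

For binomial variables the probability in \eqref{eq:wiklund} is also at most
\(1/2\), and exchanging successes and failures gives lower bounds for the lower
tail. Neither fact extends to matroids, even with other constants and with
\(\mu\) large.

\begin{proposition} \label{prop:onesided}
  For all \(l \geq 0\) and \(\varepsilon > 0\) there is a matroid which, with
  all \(p_{i} = p = 1/2\), satisfies \(\mu \geq 1/\varepsilon\) and \(\prob(r(X)
  > \expect r(X) + l) > 1 - \varepsilon\).
\end{proposition}

\section{Proofs}

Theorems~\ref{thm:main} and~\ref{thm:poisson} both follow from the next
statement, in which \(j\) need not be an integer.

\begin{proposition} \label{prop:master}
  Let \(k\) be an integer, let \(l \geq 1\) and \(j \geq 0\) be real, and put
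  \[
    n = (l+j)/q, \qquad a = np + l, \qquad b = j+1.
  \]
  Suppose that \(\expect r(X) \geq k-l\) and that
  \begin{equation} \label{eq:gain}
    \expect r(S \cup X) - r(S) \geq p\,(k + j - r(S))
    \qquad \text{whenever } r(S) < k.
  \end{equation}
  Then \(\prob(r(X) \geq k) \geq \prob(W_{a,b} \leq p)\).
\end{proposition}

We start from a covariance identity of a standard kind, compare Bobkov, G\"otze
and Houdr\'e~\cite{BGH}. We use it in the spirit of Stein's method for the
binomial distribution~\cite{Ehm}. Write \(S_{<i}\) for the set of elements of
\(S\) smaller than \(i\), and similarly for other inequalities. Define
\[
  v_{i}(S) = \expect \partial_{i}r(S_{<i} \cup X_{>i}).
\]
This number lies in \([0,1]\), is non-increasing in \(S\), and does not depend
on whether \(i \in S\).

An \emph{edge} is a pair \((S,T)\) with \(T = S \cup \{i\}\) for some \(i \notin
S\). It is \emph{rising} if \(r(T) = r(S)+1\), and its \emph{weight} is
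\[
  J(S,T) = p_{i}v_{i}(S)\prob(X = S) = q_{i}v_{i}(T)\prob(X = T) \geq 0.
\]
Define the birth and death rates
\[
  \beta(S) = \sum_{i \notin S} p_{i}v_{i}(S)\,\partial_{i}r(S),
  \qquad
  \delta(S) = \sum_{i \in S} q_{i}v_{i}(S)\,\partial_{i}r(S).
\]
The rising edges that start at \(S\) then have total weight \(\beta(S)\prob(X =
S)\), and those that end at \(T\) have total weight \(\delta(T)\prob(X = T)\).
In the binomial case \(\beta = p(N-r)\) and \(\delta = qr\). In general we can
control the size of \(\beta\) and the growth of \(\delta\).

\begin{lemma} \label{lemma:rates}
  The following statements hold.
  \begin{enumerate}
  \item[a)] For every set function \(\Phi\),
    \[
      \expect\big((r(X) - \expect r(X))\,\Phi(X)\big)
      = \sum_{(S,T)} J(S,T)\,(\Phi(T) - \Phi(S)),
    \]
    where the sum is over all edges.
  \item[b)] For every \(S\) one has \(\beta(S) \geq \expect r(S \cup X) - r(S)\).
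  \item[c)] The function \(\delta - qr\) is non-increasing.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For a), observe that
  \[
    \expect r(S_{\leq i} \cup X_{>i}) - \expect r(S_{<i} \cup X_{\geq i})
    = (\mathbf{1}_{i \in S} - p_{i})\,v_{i}(S).
  \]
  Summing over \(i\) gives \(r(S) - \expect r(X) = \sum_{i}(\mathbf{1}_{i \in S}
  - p_{i})v_{i}(S)\). Put \(S = X\), multiply by \(\Phi(X)\), and in the \(i\)th
  term condition on \(X \setminus \{i\}\). The expectation becomes
  \(\sum_{i}p_{i}q_{i}\expect(v_{i}(X)\partial_{i}\Phi(X))\), which is the
  stated sum over edges.

  For b), add the elements of \(X\) to \(S\) in decreasing order. This gives
  \[
    \expect r(S \cup X) - r(S)
    = \sum_{i \notin S} p_{i}\expect\partial_{i}r(S \cup X_{>i}).
  \]
  The number \(\partial_{i}r(S \cup X_{>i})\) is at most \(\partial_{i}r(S)\)
  and at most \(\partial_{i}r(S_{<i} \cup X_{>i})\). These two bounds lie in
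  \(\{0,1\}\), so it is at most their product, whose expectation is
  \(v_{i}(S)\partial_{i}r(S)\).

  For c), pass from \(S\) to \(T = S \cup \{i\}\). None of the terms already in
  \(\delta(S)\) increases, and the one new term is
  \(q_{i}v_{i}(T)\partial_{i}r(T) \leq q\,(r(T) - r(S))\).
\end{proof}

Until Proposition~\ref{prop:master} is proved we work under its hypotheses. Note
that \(n = a+b-1\) and \(a > 1\). Introduce the set functions
\[
  Y = r - k + a, \qquad \theta = \frac{\delta - qY}{pq},
\]
so that \(Y\) plays the part of the number of successes in \(n\) trials. Inside
probabilities and expectations, set functions are evaluated at \(X\). The event
of interest is \(\{Y \geq a\}\), and on its complement \(Y \leq a-1\). By the
hypotheses and Lemma~\ref{lemma:rates},
\begin{equation} \label{eq:facts}
  \expect Y \geq np, \qquad
  \beta \geq p(n-Y) \text{ on } \{Y < a\}, \qquad
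  \theta \text{ is non-increasing}.
\end{equation}
Call an edge \((S,T)\) \emph{crossing} if \(Y(S) = a-1\) and \(Y(T) = a\). For
\(A \geq 0\) and \(x \in (0,1)\) let
\[
  M(A) = \sum_{(S,T) \text{ crossing}} J(S,T)\,e^{-A\theta(T)},
  \qquad
  w(x) = p^{-a}q^{-b}\,x^{a-1}(1-x)^{b-1}.
\]

The derivative of a binomial tail with respect to the success probability is a
beta density. The next lemma is a substitute for this fact. Its second part has
a free parameter \(c\), because below the threshold we may use either of the two
rates.

\begin{lemma} \label{lemma:derivative}
  For \(x \in (0,1)\), \(A \geq 0\) and \(c \in [0,1]\) define
  \[
    G_{x,A} = \Big(\frac{x}{p}\Big)^{Y}\Big(\frac{1-x}{q}\Big)^{n-Y}e^{-A\theta},
    \qquad
    Q_{x,c} = \frac{Y - nx - c(x-p)\theta}{x(1-x)}.
  \]
  Then
  \begin{align}
    \expect(Q_{x,1}G_{x,A}\mathbf{1}_{Y \geq a}) &\geq w(x)M(A), \label{eq:upper}
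    \intertext{and if \(x \geq p\) then also}
    \expect(Q_{x,c}G_{x,A}\mathbf{1}_{Y < a}) &\geq -w(x)M(A). \label{eq:lower}
  \end{align}
\end{lemma}

\begin{proof}
  Write \(G = G_{x,A}\) and \(z = qx/(p(1-x))\), so that \(G =
  ((1-x)/q)^{n}z^{Y}e^{-A\theta}\). Since \(\theta\) is non-increasing, we have
  \(G(T) \geq zG(S)\) on rising edges and \(G(T) \geq G(S)\) on all other edges.
  From \(1 - 1/z = (x-p)/(qx)\) we get
  \begin{equation} \label{eq:algebra}
    Y - np - (1-1/z)(qY + cpq\theta) = p(1-x)\,Q_{x,c}.
  \end{equation}
  We shall also need the quantity
  \[
    F = \sum_{(S,T) \text{ crossing}} J(S,T)\,\frac{G(T)}{z}
    = \Big(\frac{1-x}{q}\Big)^{n}z^{a-1}M(A)
    = p(1-x)\,w(x)M(A).
  \]
  Since \(\expect Y \geq np\), Lemma~\ref{lemma:rates}a) shows that every \(\Phi
  \geq 0\) satisfies
  \begin{equation} \label{eq:stein}
    \expect((Y - np)\Phi) \geq \sum_{(S,T)} J(S,T)\,(\Phi(T) - \Phi(S)).
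  \end{equation}
  In each use of \eqref{eq:stein} below, the edges that are not rising
  contribute non-negative terms, which we discard.

  First take \(\Phi = G\mathbf{1}_{Y \geq a}\). On a rising edge inside \(\{Y
  \geq a\}\) the increment of \(\Phi\) is at least \((1-1/z)G(T)\). On a
  crossing edge it equals \((1-1/z)G(T) + G(T)/z\). Collecting edges by their
  end points gives
  \[
    \expect\big((Y - np - (1-1/z)\delta)\,G\mathbf{1}_{Y \geq a}\big) \geq F.
  \]
  As \(\delta = qY + pq\theta\), this is \eqref{eq:upper} by \eqref{eq:algebra}.

  Next take \(\Phi = G\mathbf{1}_{Y < a}\). On a rising edge inside \(\{Y <
  a\}\) the increment is at least \((1-1/z)G(T)\). On a crossing edge it is
  \(-G(S) \geq -G(T)/z\). Hence
  \[
    \expect\big((Y - np - (1-1/z)\delta)\,G\mathbf{1}_{Y < a}\big) \geq -F,
  \]
  which is \eqref{eq:lower} for \(c = 1\).

  For the same \(\Phi\) we may instead collect edges by their starting points.
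  On a rising edge inside \(\{Y < a\}\) the increment is at least \((z-1)G(S)\).
  On a crossing edge it is \(-G(S) \geq (z-1)G(S) - G(T)\). Hence
  \[
    \expect\big((Y - np - (z-1)\beta)\,G\mathbf{1}_{Y < a}\big) \geq -zF.
  \]
  If \(x \geq p\) then \(z \geq 1\), so by \eqref{eq:facts} we may replace
  \(\beta\) by \(p(n-Y)\). Since
  \[
    Y - np - (z-1)p(n-Y) = z\,\big(Y - np - (1-1/z)qY\big),
  \]
  division by \(z\) gives \eqref{eq:lower} for \(c = 0\). The remaining values
  of \(c\) follow because \(Q_{x,c}\) is affine in \(c\).
\end{proof}

Now let
\[
  K(x) = p\log\frac{p}{x} + q\log\frac{q}{1-x},
  \qquad \text{so that} \qquad
  K'(x) = \frac{x-p}{x(1-x)}.
\]
If \(A\) depends on \(x\), and \(A'(x) = cK'(x)\) at some point, then at that
point
\begin{equation} \label{eq:chain}
  \frac{d}{dx}\,G_{x,A(x)} = Q_{x,c}\,G_{x,A(x)}.
\end{equation}
We will integrate \eqref{eq:upper} over \((0,p)\) and \eqref{eq:lower} over
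\((p,1)\). The function \(M\) is unknown, so we choose \(A(x)\) on \((p,1)\) in
such a way that the two integrals involving \(M\) are proportional. To this end
put \(\rho = \int_{0}^{p}w \big/ \int_{p}^{1}w\), and define a smooth decreasing
bijection \(\tau \colon (p,1) \to (0,p)\) by
\begin{equation} \label{eq:tau}
  \int_{0}^{\tau(x)}w(t)\,dt = \rho\int_{x}^{1}w(t)\,dt.
\end{equation}
The next lemma shows that the choice \(A = K \circ \tau\) needs only values \(c
\in [0,1]\).

\begin{lemma} \label{lemma:transport}
  For all \(x \in (p,1)\) one has \(0 \leq (K \circ \tau)'(x) \leq K'(x)\).
\end{lemma}

\begin{proof}
  For \(u > 0\) let \(p - y_{0}\) and \(p + y_{1}\) be the two solutions of
  \(K(x) = u\). Both \(y_{0} \in (0,p)\) and \(y_{1} \in (0,q)\) increase with
  \(u\). We first show that
  \begin{equation} \label{eq:reflect}
    1/y_{1} \leq 1/y_{0} + 1/q.
  \end{equation}
  Let \(t(s) = qs/(q+s)\). Then \(t(s) \leq s\) and \(t'(s)/(q-t(s)) =
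  1/(q+s)\), so
  \[
    K(p + t(y_{0}))
    = \int_{0}^{y_{0}}\frac{t(s)}{p+t(s)}\,\frac{ds}{q+s}
    \leq \int_{0}^{y_{0}}\frac{s}{p-s}\,\frac{ds}{q+s}
    = K(p - y_{0}).
  \]
  Therefore \(y_{1} \geq t(y_{0})\), which is \eqref{eq:reflect}.

  Let \(W = W_{a,b}\), and let \(\varphi_{0}\) and \(\varphi_{1}\) be the
  densities of \(K(W)\) given \(W < p\) and given \(W > p\), respectively. Up to
  constant factors they equal \(x^{a}(1-x)^{b}/|y|\), where \(x = p+y\) and \(y
  = -y_{0}\) or \(y = y_{1}\). Using \(dx/du = x(1-x)/y\), \(a = np+l\) and
  \(a+b = n+1\), we find that their logarithmic derivatives in \(u\) are
  \[
    \frac{a - (a+b)x}{y} - \frac{x(1-x)}{y^{2}}
    = -n + \frac{l-q}{y} - \frac{pq}{y^{2}}.
  \]
  For \(y = -y_{0}\) this increases with \(u\), because \(l \geq q\). Thus
  \(\varphi_{0}\) is log-convex. Moreover
  \[
    (\log\varphi_{1})' - (\log\varphi_{0})'
    = \Big(\frac{1}{y_{1}} + \frac{1}{y_{0}}\Big)
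      \Big(l - q - pq\Big(\frac{1}{y_{1}} - \frac{1}{y_{0}}\Big)\Big),
  \]
  and by \eqref{eq:reflect} the last factor is at least \(l - 1 \geq 0\). Thus
  \(\varphi_{1}/\varphi_{0}\) is non-decreasing.

  The rest is the known passage from the hazard rate order to the dispersive
  order, see Bagai and Kochar~\cite{BK}. The hazard rates \(h_{0}\) and
  \(h_{1}\) of the two densities satisfy
  \[
    \frac{1}{h_{i}(u)} = \int_{0}^{\infty}\frac{\varphi_{i}(u+s)}{\varphi_{i}(u)}\,ds.
  \]
  By the two properties just proved, \(h_{0}\) is non-increasing and \(h_{1}
  \leq h_{0}\). For \(x \in (p,1)\) put \(u = K(x)\) and \(A = K(\tau(x))\).
  Equation~\eqref{eq:tau} says that
  \[
    \prob(K(W) > A \mid W < p) = \prob(K(W) > u \mid W > p),
  \]
  that is, \(\int_{0}^{A}h_{0} = \int_{0}^{u}h_{1}\). It follows that \(A \leq
  u\), and then that
  \[
    0 \leq \frac{dA}{du} = \frac{h_{1}(u)}{h_{0}(A)}
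    \leq \frac{h_{1}(u)}{h_{0}(u)} \leq 1. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
  On \((0,p)\) take \(A(x) = K(x)\). By \eqref{eq:upper} and \eqref{eq:chain},
  \[
    \frac{d}{dx}\expect(G_{x,K(x)}\mathbf{1}_{Y \geq a}) \geq w(x)M(K(x)).
  \]
  The expectation is non-negative and equals \(\prob(Y \geq a)\) at \(x = p\).
  Therefore
  \begin{equation} \label{eq:upperint}
    \prob(Y \geq a) \geq \int_{0}^{p}w(t)M(K(t))\,dt.
  \end{equation}

  On \((p,1)\) take \(A(x) = K(\tau(x))\). By Lemma~\ref{lemma:transport},
  \eqref{eq:lower} and \eqref{eq:chain},
  \begin{equation} \label{eq:lowerdiff}
    \frac{d}{dx}\expect(G_{x,A(x)}\mathbf{1}_{Y < a}) \geq -w(x)M(A(x)).
  \end{equation}
  As \(x \to p\) the expectation tends to \(\prob(Y < a)\). We claim that it
  tends to \(0\) as \(x \to 1\). On \(\{Y < a\}\) we have \(n - Y \geq b\), and
  also \(-\theta \leq Y/p \leq (a-1)/p\) since \(\delta \geq 0\). Furthermore
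  \(K(t) \leq p\log(p/t)\) for \(t \leq p\). On this event we thus have
  \[
    G_{x,A(x)} = O\big((1-x)^{b}\,\tau(x)^{1-a}\big).
  \]
  By \eqref{eq:tau}, the ratio \((1-x)^{b}/\tau(x)^{a}\) has a finite limit as
  \(x \to 1\). The bound is therefore \(O(\tau(x))\), which proves the claim.

  Integrate \eqref{eq:lowerdiff} and substitute \(t = \tau(x)\), for which
  \(w(t)\,dt = -\rho\,w(x)\,dx\). Together with \eqref{eq:upperint} this gives
  \[
    \prob(Y < a)
    \leq \int_{p}^{1}w(x)M(K(\tau(x)))\,dx
    = \frac{1}{\rho}\int_{0}^{p}w(t)M(K(t))\,dt
    \leq \frac{\prob(Y \geq a)}{\rho}.
  \]
  Hence \(\prob(Y \geq a) \geq \rho/(1+\rho) = \prob(W_{a,b} \leq p)\).
\end{proof}

The two theorems now amount to checking \eqref{eq:gain}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put \(k = R-j\) and \(l = nq - j \geq 1\). Then \(\expect r(X) \geq R - nq =
  k-l\) and \(np + l = n-j\). Given \(S\), extend a basis of \(S\) to a basis of
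  the matroid by adding a set \(I\) of \(R - r(S)\) elements. Then \(r(S \cup X)
  \geq r(S) + |X \cap I|\), and taking expectations gives \eqref{eq:gain}. The
  result follows from Proposition~\ref{prop:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
  We are free to take \(p\) as small as we like. For small \(p\) put \(j =
  \lambda/p - k \geq 0\). Then \(p(k+j-r(S)) \leq \lambda\), so \eqref{eq:gain}
  holds and Proposition~\ref{prop:master} applies. As \(p \to 0\) its parameters
  satisfy \(a \to \lambda+l\) and \(pb \to \lambda\). Hence \(bW_{a,b}\)
  converges in distribution to \(V_{\lambda+l}\), and \(\prob(W_{a,b} \leq p)
  \to \prob(V_{\lambda+l} \leq \lambda)\).
\end{proof}

For Corollary~\ref{cor:shift} we need to know that the beta bound is smallest at
\(j = 0\). For integer \(\mu + l\) this is the consequence of Hoeffding's
inequality used in \cite{AS,Wiklund}. We need it for real parameters, and give a
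direct proof. Recall that \((1-s/y)^{y}\) is non-decreasing in \(y > s\), for
any fixed \(s \geq 0\).

\begin{lemma} \label{lemma:monotone}
  For real \(\mu > 0\) and \(l \geq 1\), and every integer \(j \geq 0\),
  \[
    \prob\Big(W_{\mu+l,j+1} \leq \frac{\mu}{\mu+l+j}\Big)
    \geq \Big(\frac{\mu}{\mu+l}\Big)^{\mu+l}.
  \]
\end{lemma}

\begin{proof}
  There is equality for \(j = 0\), so it suffices to show that the left hand
  side does not decrease from \(j-1\) to \(j\), for \(j \geq 1\). Put \(a =
  \mu+l\), \(n = a+j\), \(L = l+j\) and \(x = \mu/n\). Integration by parts
  gives the standard identity
  \[
    \prob(W_{a,j+1} \leq x) = \prob(W_{a,j} \leq x) + \frac{x^{a}(1-x)^{j}}{j\,\mathrm{B}(a,j)},
  \]
  where \(\mathrm{B}\) is the beta function. We must therefore prove that
  \[
    \int_{\mu/n}^{\mu/(n-1)}t^{a-1}(1-t)^{j-1}\,dt \leq \frac{x^{a}(1-x)^{j}}{j}.
  \]
  Substitute \(t = \mu/(n-s)\) and divide by \(x^{a}(1-x)^{j}\). Since \(n \geq
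  L\), the left hand side becomes
  \[
    \frac{1}{L}\int_{0}^{1}\frac{(1-s/L)^{j-1}}{(1-s/n)^{n}}\,ds
    \leq \frac{1}{L}\int_{0}^{1}(1-s/L)^{-l-1}\,ds
    = \frac{(1-1/L)^{-l}-1}{l}.
  \]
  By Bernoulli's inequality \((1-1/L)^{l} \geq 1 - l/L = j/L\), so the last
  expression is at most \(1/j\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
  Let \(k = \lfloor \expect r(X) + l \rfloor + 1\), so that the event in
  question is \(\{r(X) \geq k\}\) and \(k \leq R\). Put \(j = R-k\) and \(n =
  (j+l+1)/q\). Then \(R - \expect r(X) \leq nq\) and \(j \leq nq-1\). The number
  \(\mu' = np\) satisfies \(\mu' \geq \mu\) and \(n = \mu' + l + 1 + j\).
  Theorem~\ref{thm:main} and Lemma~\ref{lemma:monotone}, the latter applied to
  \(\mu'\) and \(l+1\), give
  \[
    \prob(r(X) \geq k) \geq \prob(W_{\mu'+l+1,j+1} \leq \mu'/n)
    \geq \Big(1 - \frac{l+1}{\mu'+l+1}\Big)^{\mu'+l+1}.
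  \]
  The right hand side is non-decreasing in \(\mu'\), which yields both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:span}]
  Let \(d = R - \expect r(X)\). If \(d = 0\) there is nothing to prove.
  Otherwise choose an integer \(m \geq 1/d\), and apply Theorem~\ref{thm:main}
  to the direct sum of \(m\) copies of the matroid, with \(n = md/q\) and \(j =
  0\). This gives \(\prob(r(X) = R)^{m} \geq p^{md/q}\).
\end{proof}

It remains to prove the two statements about the limits of the comparison.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
  Minors and direct sums of matroids are matroids, so one direction follows from
  Theorem~\ref{thm:main}. Suppose that \(f\) is not the rank function of a
  matroid.

  Assume first that some \(\partial_{i}f\) takes a value \(m \geq 2\). Then
  \(f\) has a minor \(g\) on one element with \(g(\{i\}) = m\). The loss of \(g
  \oplus g\) is \(m\) times a \(\pbinom(2,1/2)\) variable and has mean \(m\), so
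  \(n = 2m\) and \(j = m-1\) are admissible. The left hand side of
  \eqref{eq:main} is \(1/4\), while the right hand side is
  \[
    \frac{1}{2}\Big(1 - \binom{2m}{m}4^{-m}\Big) \geq \frac{5}{16}.
  \]

  Otherwise all \(\partial_{i}f\) take values in \(\{0,1\}\), and one of them
  fails to be non-increasing. There are then a set \(C\) and distinct \(h, i
  \notin C\) with \(\partial_{i}f(C) = 0\) and \(\partial_{i}f(C \cup \{h\}) =
  1\). The corresponding minor \(g\) on \(\{h,i\}\) satisfies
  \[
    g(\{h\}) + 1 = g(\{h,i\}) \leq g(\{i\}) + 1 = 1.
  \]
  So \(g\) equals \(1\) on \(\{h,i\}\) and \(0\) elsewhere. The loss of \(g
  \oplus g\) is a \(\pbinom(2,3/4)\) variable with mean \(3/2\), so \(n = 3\)
  and \(j = 0\) are admissible. The left hand side of \eqref{eq:main} is
  \(1/16\), while the right hand side is \(1/8\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
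  Let \(Z\) be standard normal and fix \(t > 0\) with \(\prob(Z \geq -t) > 1 -
  \varepsilon\). Take the uniform matroid \(r(S) = \min(|S|, R)\) with \(R =
  \lfloor (N - t\sqrt{N})/2 \rfloor\), and let \(N \to \infty\). By the central
  limit theorem \(\prob(r(X) = R) \to \prob(Z \geq -t)\), while
  \[
    \mu = R - \expect r(X) \geq \sqrt{N}\,\prob(|X| \leq R - \sqrt{N}) \to \infty.
  \]
  For large \(N\) we thus have \(\mu \geq 1/\varepsilon\) and \(R > \expect r(X)
  + l\), and \(r(X) = R\) with probability greater than \(1 - \varepsilon\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKKP} J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka and C.~Pelekis.
On the probability that a discrete IFR random variable exceeds its mean.
arXiv:2610.24726, 2026.

\bibitem{AS} T.~W. Anderson and S.~M. Samuels.
Some inequalities among binomial and Poisson probabilities.
\emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 1--12, 1967.

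\bibitem{BK} I.~Bagai and S.~C. Kochar.
On tail-ordering and comparison of failure rates.
\emph{Comm. Statist. Theory Methods} 15 (1986), 1377--1388.

\bibitem{BH} M.-F. Balcan and N.~J.~A. Harvey.
Submodular functions: learnability, structure, and optimization.
arXiv:1008.2159, 2010.

\bibitem{BGH} S.~G. Bobkov, F.~G\"otze and C.~Houdr\'e.
On Gaussian and Bernoulli covariance representations.
\emph{Bernoulli} 7 (2001), 439--451.

\bibitem{Doerr} B.~Doerr.
An elementary analysis of the probability that a binomial random variable
exceeds its expectation.
\emph{Statist. Probab. Lett.} 139 (2018), 67--74.

\bibitem{Ehm} W.~Ehm.
Binomial approximation to the Poisson binomial distribution.
\emph{Statist. Probab. Lett.} 11 (1991), 7--16.

\bibitem{Fu} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang and Z.~Zhou.
Sharp small-deviation inequalities for sums of independent nonnegative random
variables. arXiv:2607.23980, 2026.

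\bibitem{Gleser} L.~J. Gleser.
On the distribution of the number of successes in independent trials.
\emph{Ann. Probab.} 3 (1975), 182--188.

\bibitem{GM} S.~Greenberg and M.~Mohri.
Tight lower bound on the probability of a binomial exceeding its expectation.
\emph{Statist. Probab. Lett.} 86 (2014), 91--98.

\bibitem{Hoeffding} W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{MS} A.~Milojevi\'c and B.~Sudakov.
On the probability a weighted Bernoulli sum exceeds its mean.
arXiv:2606.30287, 2026.

\bibitem{Pinelis} I.~Pinelis.
Best lower bound on the probability of a binomial exceeding its expectation.
\emph{Statist. Probab. Lett.} 179 (2021), 109224.

\bibitem{Vondrak} J.~Vondr\'ak.
A note on concentration of submodular functions.
arXiv:1005.2791, 2010.

\bibitem{Wiklund} T.~Wiklund.
Another look at binomial and related distributions exceeding values close to
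their centre. arXiv:2308.05435, 2023.

\bibitem{Weighted}
A sharp bound for weighted Bernoulli sums at their means.
Preprint, arXiv:2612.17934, 2026.

\end{thebibliography}

\end{document}
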